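\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Guaranteed reachability control of scalar 1D reaction-diffusion equations in time polynomial in the horizon and in the number of digits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability control of reaction-diffusion equations in polynomial time}
\institute{}
\maketitle

\begin{abstract}
We fix a scalar reaction-diffusion equation on an interval, with a polynomial reaction term that leaves $[0,1]$ invariant. The two boundary controls are piecewise constant, their values range independently over given intervals, and the initial state may range over a finite-dimensional box. We show that one can decide, up to a tolerance $\varepsilon$, whether the final state can satisfy interval constraints at finitely many points. The number of bit operations is polynomial in the size of the data, the horizon, the sampling frequency and $\log(1/\varepsilon)$. Within the same bound, we compute a globally $\varepsilon$-optimal control for the uniform distance to a polynomial target. The guarantees concern the partial differential equation itself, and no contractivity, convexity or smallness is assumed. The procedure follows certain curves of trajectories, which we prove to have polynomial length even when the equation is exponentially unstable.
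\end{abstract}

\section{Introduction}

\subsection{Guaranteed reachability analysis}

Given a set of initial states and a set of inputs, guaranteed reachability analysis asks whether some trajectory ends in a target set, and requires a proof of the answer. The usual approach, which goes back to interval arithmetic \cite{Moore}, encloses all the trajectories in sets of a simple shape. When the enclosure is inconclusive, the data are subdivided, at a cost which is in general exponential in their dimension. Some such cost is to be expected: bounded-time reachability is NP-hard already for piecewise affine maps of the plane \cite{Bazille}.

For monotone systems \cite{AngeliSontag}, two extreme trajectories give the smallest box that contains the reachable set. This does not tell us whether a target inside that box can be reached, since lower and upper bounds at different points compete with each other.

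\subsection{Guaranteed optimal control}

Dynamic programming gives controls with a guaranteed distance to the global optimum; see \cite{Saluzzi} for error estimates. Our starting point is the work of Le Co\"ent and Fribourg \cite{LF} on sampled boundary control of a 1D reaction-diffusion equation. They replace the equation by a system of $M$ ordinary differential equations, and assume that its one-sided Lipschitz (OSL) constant is negative. For $k$ sampling periods and $m$ control modes, they obtain an error $(2k+1)\varepsilon$ with $O(mk(\sqrt M/2\varepsilon)^M)$ operations. They then use model reduction to lower $M$, at the price of an additional error.

This leaves three obstacles. The cost is exponential in the dimension, the guarantee concerns the discretized system, and the good dependence on the horizon relies on contractivity.

We remove all three, for controls that range independently over {\em intervals} and for targets expressed by {\em pointwise bounds}. (In \cite{LF} the set of modes is finite and the cost is Euclidean; see Remark~\ref{rk:finite} and Section~\ref{sec:final}.) Fix any scalar 1D equation with a polynomial reaction term that leaves $[0,1]$ invariant. We solve box-to-box reachability with tolerance $\varepsilon$ (Theorem~\ref{th:reach}), and optimal control toward a polynomial target in the uniform norm (Theorem~\ref{th:opt}). In both cases the time is polynomial in the size of the data, the horizon, the sampling frequency and $\log(1/\varepsilon)$.

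\subsection{Reaction-diffusion equations}

Constrained boundary control of monostable and bistable equations is studied in \cite{PTZ} by means of phase portraits. For the linear heat equation, reachability under box constraints is related to moment problems in \cite{DT}. For nonlinear equations, rigorous integrators enclose one trajectory \cite{BB,LT}. Certified overapproximations of reachable sets under parameter uncertainty are obtained in \cite{Ouchdiri}, by combining finite elements, model reduction and set propagation. Moment relaxations \cite{KHL} give lower bounds on optimal values, and the absence of a relaxation gap has been proved for uncontrolled equations \cite{Lebarbe}. To our knowledge, no polynomial complexity bound was known for the nonlinear problems treated here.

\subsection{Total positivity}

The difference of two trajectories solves a linear parabolic equation. In one space dimension, the kernel of such an equation is totally positive \cite{KM}, and the number of zeros of a solution does not increase \cite{Angenent}; see \cite{MS} for the finite-dimensional counterpart. In the linear case, this structure yields finite bang-bang principles \cite{Glashoff}.

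The combinatorial part of our procedure is a nonlinear relative of the exchange method of Remez \cite{Cheney} and of the oscillating polynomials of Karlin \cite{KS}. It moves along {\em edges}, which are curves of trajectories on which some inputs and some final values are frozen. Curves of this kind, parametrized by initial data, were recently used by L\"u and Wang \cite{LW} to prove a controllability theorem with unconstrained controls. Their Lemmas 3.1 and 3.4 contain, in that setting, the positivity of determinants and the count of zeros that we also use.

The main new ingredient is quantitative. In an unstable equation, trajectories can be exponentially sensitive to the inputs, so an edge might be exponentially long in the space of trajectories. We show that the boundary flux is monotone along an edge at all times where the control is frozen, and that this flux and the inputs bound the speed of the {\em whole} trajectory, uniformly in the horizon (Proposition~\ref{prop:key}). It follows that edges have polynomial length and can be followed in steps of inverse polynomial size.

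\medskip
The problems are stated in Section~\ref{ss:problems}, and the integration of one trajectory is treated in Section~\ref{ss:integration}. Section~\ref{ss:witness} describes the certificates of unreachability. The sensitivity bound is proved in Section~\ref{ss:bound}, and used in Section~\ref{ss:edges} to compute edges. Sections~\ref{ss:proc} and~\ref{ss:opt} contain the two theorems, and Section~\ref{sec:final} discusses their limits.

\section{Reachability Control of Reaction-Diffusion Equations in Polynomial Time}

We fix rational numbers $\sigma,L>0$ and a polynomial $f$ with rational coefficients such that $f(0)\geq 0\geq f(1)$. We consider the equation
\begin{equation}\label{eq:pde}
\partial_t y=\sigma\,\partial_x^2y+f(y)\qquad\mbox{in } Q=(0,T]\times(0,L).
\end{equation}
The letter $C$ denotes positive constants that depend only on $\sigma$, $L$ and $f$. Unless otherwise indicated, $\|\cdot\|$ is the supremum norm.

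The sampling period is a rational number $\tau\in(0,1]$. We put $t_l=l\tau$ and $T=k\tau$. The sampling times cut each lateral side of $Q$ into $k$ arcs, and we cut the bottom side into $n\geq1$ equal cells. This gives $d=2k+n$ arcs $\Gamma_1,\dots,\Gamma_d$, which we number {\em along the boundary}: down the left side, from left to right along the bottom, then up the right side.

Let $y_0:[0,L]\to[0,1]$ be a polynomial with rational coefficients. A {\em pattern} is a vector $u\in\mathbb R^d$. We denote by $y^u$ the bounded mild solution of (\ref{eq:pde}) whose data are $u_j$ on each lateral arc $\Gamma_j$, and $y_0+u_j$ on each cell $\Gamma_j$. The admissible patterns form a rational box
$$U=\prod_{j=1}^d[u_j^-,u_j^+],$$
and we assume that the data lie in $[0,1]$ for every $u\in U$. By comparison, $y^u$ then exists and takes its values in $[0,1]$. Intervals may be reduced to points, so a known initial state and a control at one end only are special cases.

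\subsection{Finite horizon control problems}\label{ss:problems}

Let $\varepsilon\in(0,1)$ be rational. We consider two problems.
\begin{itemize}
\item {\em Reachability.} We are given rational points $0<x_1<\dots<x_M<L$ and rational intervals $[\alpha_i,\beta_i]$. The target is {\em reachable} if some $u\in U$ satisfies $y^u(T,x_i)\in[\alpha_i,\beta_i]$ for all $i$. We must find $u\in U$ that meets these constraints up to $\varepsilon$, or prove that the target is not reachable.
\item {\em Optimal control.} We are given a polynomial $y_f$ with rational coefficients. We must find $u\in U$ that attains, up to $\varepsilon$, the value
$${\bf v}=\min_{u\in U}\ \sup_{0<x<L}|y^u(T,x)-y_f(x)|.$$
\end{itemize}
Time is counted in bit operations. We write $\poly$ for a quantity bounded by a polynomial in $d$, $1/\tau$, $\log(1/\varepsilon)$ and the binary length of the data. Polynomials are given by the full list of their coefficients. When a number $b$ of digits is requested, $\poly$ is also polynomial in $b$.

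\subsection{Time integration}\label{ss:integration}

Let ${\cal D}$ be the set of complex numbers at distance at most $1$ from $[0,1]$, and let $\Lambda=1+\max_{\cal D}(|f'|+|f''|)$. The difference of two solutions with values in ${\cal D}$ solves
\begin{equation}\label{eq:lin}
\partial_tw=\sigma\,\partial_x^2w+c(t,x)\,w
\end{equation}
with $\|c\|\leq\Lambda-1$. For any complex potential $c$, a solution of (\ref{eq:lin}) is bounded at time $t$ by $e^{\|c\|t}$ times the supremum of its data.

Let $U'$ be the set of complex patterns at distance less than $\rho_0=e^{-\Lambda T}/2$ from $U$. For $u\in U'$, the solution $y^u$ thus exists and has values in ${\cal D}$. The map $u\mapsto y^u$ is holomorphic and $e^{\Lambda T}$-Lipschitz on $U'$.

If $\|c\|\leq\Lambda$ and the data of $w$ are constant on each lateral arc, the smoothing property of the heat semigroup gives
\begin{equation}\label{eq:grad}
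\|\partial_xw(t,\cdot)\|\leq C\|w\|\,(t-t_{l-1})^{-1/2}\qquad\mbox{for } t_{l-1}<t\leq t_l.
\end{equation}
The same holds for $y^u$, with $1$ in place of $\|w\|$. In particular, the {\em fluxes}
$$\Phi_l(u)=\int_{t_{l-1}}^{t_l}\partial_xy^u(t,0)\,dt$$
are bounded by $C$. They can be expressed without space derivatives, since multiplying (\ref{eq:pde}) by $L-x$ and integrating gives
\begin{equation}\label{eq:flux}
\sigma L\,\partial_xy(t,0)=\sigma\big(y(t,L)-y(t,0)\big)+\int_0^L(L-x)f(y)\,dx-\frac{d}{dt}\int_0^L(L-x)y\,dx .
\end{equation}

\begin{lemma}\label{lem:int}
Given a rational $u\in U'$ and an integer $b$, one can compute in time $\poly$ the fluxes $\Phi_l(u)$ up to $2^{-b}$, and a piecewise polynomial function within $2^{-b}$ of $y^u(T,\cdot)$ on $(0,L)$. The number of pieces and their degrees have polynomial bounds that do not depend on $u$.
\end{lemma}
\begin{proof}
See Appendix 1.
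\end{proof}

\subsection{Witnesses of unreachability}\label{ss:witness}

For a bounded measurable potential $c$, let $K_j$ be the solution of (\ref{eq:lin}) with data $1$ on $\Gamma_j$ and $0$ elsewhere. For $I\subset\{1,\dots,M\}$ and $J\subset\{1,\dots,d\}$ of the same cardinality, we put
$$\Delta_{I,J}(c)=\det\big[K_j(T,x_i)\big]_{i\in I,\,j\in J}.$$
The empty determinant is $1$.

\begin{definition}
A function $F$ of the potential is {\em tame} if, for all real $c$ and complex $g$,
$$F(c)\geq0\qquad\mbox{and}\qquad|F(c+g)-F(c)|\leq\big(e^{dT\|g\|}-1\big)F(c).$$
\end{definition}
Tameness is preserved by sums, positive multiples, integrals and pointwise limits.

\begin{lemma}\label{lem:tp}
\begin{enumerate}
\item[(a)] Each $\Delta_{I,J}$ is tame.
\item[(b)] If $c$ is real and $\|c\|\leq\Lambda$, then $\Delta_{I,J}(c)>0$. Moreover, $|\log\Delta_{I,J}(c)|$ is bounded by a polynomial in $d$, $1/\tau$ and $\log(L/\delta)$, where $\delta$ is the least distance between two of the points $0,x_1,\dots,x_M,L$.
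\item[(c)] The determinant remains positive if $Q$ is replaced by $(t,T]\times(0,L)$, the arcs by any disjoint open intervals of its three sides, taken in order, and the data $1$ by bounded positive functions on these intervals.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the argument of Karlin and McGregor \cite{KM}. From each point $(T,x_i)$, $i\in I$, run an independent Brownian path with generator $\sigma\partial_x^2$ backward in time, until it leaves $Q$. By the Feynman--Kac formula, $K_j(T,x_i)$ is the expectation of $\exp(\int c)$ on the event that path $i$ exits through $\Gamma_j$, the integral being taken along the path.

Let $W_c$ be the product of these exponentials. Then $\Delta_{I,J}(c)$ is the expectation of ${\rm sgn}(\pi)W_c$ on the event that the exits define a bijection $\pi:I\to J$. If two paths meet, exchange their continuations at the first meeting. This preserves the law of the family and the weight $W_c$, and changes the sign of $\pi$. Hence only disjoint families contribute, and for them $\pi$ is increasing by planarity. Therefore
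\begin{equation}\label{eq:km}
\Delta_{I,J}(c)=\mathbb E\,[\,{\bf 1}_{E}\,W_c\,],
\end{equation}
where $E$ is the event that the paths are disjoint and exit through the arcs of $J$ in order. This event does not depend on $c$.

The total duration of the paths is at most $dT$, which gives (a). It also shows that $\Delta_{I,J}(c)$ is within a factor $e^{dT\Lambda}$ of $\mathbb P(E)$ under the hypotheses of (b). The required lower bound on $\mathbb P(E)$ is proved in Appendix 2.

For (c), formula (\ref{eq:km}) holds with an additional positive factor. The event $E$ has positive probability, because the paths can follow disjoint tubes that lead to the given intervals. \qed
\end{proof}

We now put inputs and outputs in a single vector $z(u)\in\mathbb R^{d+M}$, defined by
$$z_{d+1-j}(u)=(-1)^{j-1}u_j\quad(1\leq j\leq d),\qquad z_{d+i}(u)=y^u(T,x_i)\quad(1\leq i\leq M).$$
The condition $u\in U$ and the target constraints take the form $z_q^-\leq z_q(u)\leq z_q^+$ for $1\leq q\leq d+M$.

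Let $Z(c)$ be the $(d+M)\times d$ matrix whose row $d+1-j$ is $(-1)^{j-1}e_j^\top$ and whose row $d+i$ is $(K_j(T,x_i))_j$. For $u,u'\in U$, we have $z(u)-z(u')=Z(c)(u-u')$ for a real $c$ with $\|c\|\leq\Lambda$.

Take $d$ rows of $Z(c)$ in increasing order, and expand their determinant repeatedly along the first row. Each input row contributes the factor $(-1)^{1+j}(-1)^{j-1}=1$. The determinant is thus $\Delta_{I,J}(c)$, where $I$ is the set of chosen outputs and $J$ the set of inputs not chosen. So all maximal minors of $Z(c)$ are positive. Consequently, for any indices $p_0<\dots<p_d$, every $v$ in the range of $Z(c)$ satisfies
\begin{equation}\label{eq:alt}
\sum_{a=0}^d(-1)^aD_a\,v_{p_a}=0,
\end{equation}
where $D_a>0$ is the minor on the rows $p_0,\dots,p_d$ other than $p_a$.

\begin{definition}
A {\em witness} is a pattern $u\in U$, together with indices $p_0<\dots<p_d$ and alternating signs $s_0,\dots,s_d$, such that
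$$s_a\big(z_{p_a}(u)-z_{p_a}^{s_a}\big)\geq0\qquad(0\leq a\leq d),$$
with strict inequality whenever $p_a>d$.
\end{definition}

\begin{proposition}\label{prop:witness}
If there is a witness, the target is not reachable.
\end{proposition}
\begin{proof}
Suppose that $u'\in U$ reaches the target, and let $v=z(u)-z(u')$. Then $s_av_{p_a}\geq0$ for all $a$. The inequality is strict for $a=d$, since $p_d>d$. This contradicts (\ref{eq:alt}). \qed
\end{proof}
This is the alternation argument of de la Vall\'ee Poussin \cite{Cheney}. It allows one trajectory to exclude all the others.

\subsection{Sensitivity upper bound}\label{ss:bound}

Fix a set $H$ of $d-1$ coordinates of $z$, which are to be frozen. Let $I$ be the set of frozen outputs, and $J=\{j_1<\dots<j_r\}$ the set of inputs that are not frozen. Then $|I|=r-1$. Define $\xi(c)\in\mathbb C^d$ by
$$\xi_{j_a}(c)=(-1)^{a-1}\Delta_{I,J\setminus\{j_a\}}(c),\qquad\xi_j(c)=0\ \mbox{ for } j\notin J,$$
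and let $w^c=\sum_j\xi_j(c)K_j$. Thus $w^c(t,x)$ is the determinant whose first row is $(K_j(t,x))_{j\in J}$ and whose other rows are $(K_j(T,x_i))_{j\in J}$, $i\in I$. In particular, $w^c(T,x_i)=0$ for $i\in I$.

Let $Z_H$ be the matrix formed by the rows of $Z(c)$ with index in $H$. Expanding along its input rows gives, for every row vector $v$,
\begin{equation}\label{eq:cof}
\det\begin{bmatrix}v\\ Z_H\end{bmatrix}=\pm\,v\cdot\xi(c),
\end{equation}
with a sign that depends only on $H$.

We say that the sampling interval $(t_{l-1},t_l)$, and each time in it, is {\em idle} if its left arc is not in $J$. In that case, let $\kappa_l$ be the number of left arcs of $J$ that come later in time. We put
$$S(c)=\sum_{a=1}^r(-1)^{a-1}\xi_{j_a}(c)+\sum_{l\ {\rm idle}}(-1)^{\kappa_l}\int_{t_{l-1}}^{t_l}\partial_xw^c(t,0)\,dt .$$

\begin{lemma}\label{lem:flux}
The function $S$ is tame, and for real $c$ we have
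$$S(c)=\sum_j|\xi_j(c)|+\int_{t\ {\rm idle}}|\partial_xw^c(t,0)|\,dt.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tp}(a), it is enough to show that $(-1)^{\kappa_l}\partial_xw^c(t,0)$ is tame for each idle $t\in(t_{l-1},t_l)$.

Apply the proof of Lemma~\ref{lem:tp} to the determinant $w^c(t,x)$, with an extra path that starts from $(t,x)$. There are $r\leq d$ paths, and again only disjoint families contribute.

The density at time $T-t>0$ of a Brownian motion killed at $0$ and $L$ vanishes linearly at $0$. Hence, outside an event of probability $O(x^2)$, every other path still alive at time $t$ is to the right of $x$. The matching of a disjoint family is then forced by planarity. The first $\kappa_l$ paths from the top take the arcs $j_1,\dots,j_{\kappa_l}$, the extra path takes $j_{\kappa_l+1}$, and the remaining paths take the remaining arcs in order. This permutation has sign $(-1)^{\kappa_l}$. Thus, for fixed $t$ and $c$,
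$$(-1)^{\kappa_l}w^c(t,x)=\mathbb E\,[\,{\bf 1}_{E_x}W_c\,]+O(x^2)\qquad\mbox{as } x\to0,$$
with an event $E_x$ that does not depend on $c$. The expectation is tame. Since $t$ is idle, we have $w^c(t,0)=0$, and it remains to divide by $x$ and let $x\to0$. \qed
\end{proof}

We will use the following theorem of Angenent \cite{Angenent}. Let $w$ be a bounded solution of (\ref{eq:lin}) with a real bounded measurable potential and zero Dirichlet conditions, and suppose that $w$ is not identically zero at the final time. After the initial time, the number of zeros of $w(t,\cdot)$ in $[0,L]$ is finite and nonincreasing. It drops across every time at which there is a multiple zero, possibly at an endpoint. In particular, all zeros are simple for almost every $t$.

We will also use a standard consequence of parabolic regularity. Uniformly bounded solutions of the heat equation, with uniformly bounded sources and zero Dirichlet conditions, are precompact in $C^0_tC^1_x$ on compact time intervals that exclude the initial time. When passing to the limit in (\ref{eq:lin}), we take weak-$*$ limits of the potentials.

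\begin{proposition}\label{prop:key}
For every $H$ and every real $c$ with $\|c\|\leq\Lambda$,
$$\sup_Q|w^c|\leq C\,\tau^{-1/2}S(c).$$
The constant does not depend on $k$, $n$, $\tau$ or the points $x_i$.
\end{proposition}
\begin{proof}
{\em Step 1. For each integer $N$, the non-idle times at which $w^c(t,\cdot)$ has at most $N$ zeros form a set of measure at most $N+2$.}

Let $t$ be such a time, not a sampling time, and suppose that $r'$ arcs of $J$ lie entirely before $t$. On $(t,T]\times(0,L)$, the data of $w^c$ are carried by at most $N+1$ nodal intervals of $w^c(t,\cdot)$ and by $r-r'$ lateral intervals. They have a strict sign on each of these intervals.

On the other hand, $w^c(T,\cdot)$ vanishes at $r-1$ interior points. If there were at most $r-1$ intervals, a square matrix of the kind considered in Lemma~\ref{lem:tp}(c) would have a nonzero kernel. Hence $N+1+r-r'\geq r$, that is, $r'\leq N+1$. So $t$ belongs to one of the first $N+2$ non-idle sampling intervals, each of which has length $\tau\leq1$.

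\smallskip
{\em Step 2. Let $w$ be a bounded solution of (\ref{eq:lin}) on $(-\infty,0]\times(0,L)$, with a real bounded potential, zero Dirichlet conditions and $w(0,\cdot)\not\equiv0$. Then its number of zeros is bounded uniformly in $t$.}

(Compare the Floquet theory of \cite{CLM}.) The numbers $a_i=\|w(-i,\cdot)\|$ are positive and bounded, so $a_{i+1}\leq2a_i$ for infinitely many $i$. For these $i$, the functions $w(t-i,x)/a_i$ are uniformly bounded for $-1\leq t\leq0$, and have norm $1$ at $t=0$. A subsequence converges, in $C^1_x$ for each $t\in(-1,0]$, to a solution which is nonzero at $t=0$.

At some time $t_*$, this limit has a finite number $N$ of zeros, all simple. Hence $w(t_*-i,\cdot)$ has at most $N$ zeros for arbitrarily large $i$. By monotonicity, the same bound holds at all times.

\smallskip
{\em Step 3.} Suppose that the proposition is false. After normalization, there is a sequence of instances with $\|w_\nu\|=1$ and $\tau_\nu^{-1/2}S_\nu\to0$. By Lemma~\ref{lem:flux}, the data of $w_\nu$ are bounded by $S_\nu$. Choose a time at which $\|w_\nu(t,\cdot)\|\geq1/2$. These times tend to infinity, because $\|w_\nu(t,\cdot)\|\leq e^{\Lambda t}S_\nu$. Translate them to $0$.

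Let $h_\nu$ be the solution of the heat equation with the same data as $w_\nu$. Then $\|h_\nu\|\leq S_\nu$, and by (\ref{eq:grad}), for every $R>0$,
$$\int_{-R}^0\|\partial_xh_\nu(t,\cdot)\|\,dt\leq C(R+2)\,\tau_\nu^{-1/2}S_\nu\longrightarrow0 .$$
The functions $w_\nu-h_\nu$ are uniformly bounded, with uniformly bounded sources and zero Dirichlet conditions. Along a subsequence, we therefore have $w_\nu(t,\cdot)\to w(t,\cdot)$ in $C^1[0,L]$ for almost every $t<0$, where $w$ satisfies the hypotheses of Step~2. Let $N$ bound its number of zeros, and take $R=N+3$.

For almost every $t\in[-R,0]$, all zeros of $w(t,\cdot)$ are simple. For such a $t$, the function $w_\nu(t,\cdot)$ eventually has at most $N$ zeros, and $|\partial_xw_\nu(t,0)|$ has a positive limit. We can now cover $[-R,0]$ by three sets.
\begin{itemize}
\item The times at which $w_\nu$ has more than $N$ zeros. Their measure tends to $0$.
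\item The idle times. The integral of $|\partial_xw_\nu(t,0)|$ over them is at most $S_\nu\to0$, and the integrand converges almost everywhere to a positive function. So their measure also tends to $0$.
\item The remaining times. By Step 1, their measure is at most $N+2$.
\end{itemize}
This contradicts $R=N+3$. \qed
\end{proof}

\begin{remark}
The general bound on $w^c$ in terms of its data involves the factor $e^{\Lambda T}$. In \cite{LF}, such factors are avoided by assuming a negative OSL constant. Proposition~\ref{prop:key} allows perturbations to grow, but shows that any growth is visible in the flux at idle times, where its sign is known in advance.
\end{remark}

\subsection{Following an edge}\label{ss:edges}

With $H$ as above, we define the {\em progress} of a pattern by
$$P(u)=\sum_{a=1}^r(-1)^{a-1}u_{j_a}+\sum_{l\ {\rm idle}}(-1)^{\kappa_l}\Phi_l(u).$$
It is holomorphic on $U'$ by (\ref{eq:flux}), and $|P|\leq Cd$ there. We use it to parametrize the edges.

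\begin{lemma}\label{lem:edge}
Let $\theta_0=\tau/(Cdk^2)$, with a sufficiently large integer $C$. For every $H$ and $u\in U$, there is a holomorphic curve $u(\theta)$, $|\theta|\leq2\theta_0$, real for real $\theta$, with $u(0)=u$ and the following properties.
\begin{enumerate}
\item[(a)] We have $P(u(\theta))=P(u)+\theta$, and $z_q(u(\theta))$ is constant for $q\in H$.
\item[(b)] For real $\theta$ and $q\notin H$, the derivative of $z_q(u(\theta))$ is nonzero and has the sign of $\pm(-1)^{|\{p\in H:\,p<q\}|}$, where $\pm$ depends only on $H$.
\item[(c)] If $u$ is rational, polynomials within $2^{-b}$ of the functions $z_q(u(\theta))$ on $[-\theta_0,\theta_0]$ can be computed in time $\poly$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_0=f'(y^u)$ and $\hat w(c)=w^c/S(c)$. If $\|c-c_0\|\leq1/(4dk)$, tameness gives
$$|S(c)|\geq0.7\,S(c_0),\qquad\sum_j|\xi_j(c)|\leq1.3\,S(c_0).$$
On this complex ball, $\hat w$ is therefore holomorphic, $\|\xi/S\|\leq2$, and $\|\hat w\|\leq2e^{\Lambda T}$. At the real points of the ball, Proposition~\ref{prop:key} gives the much better bound $\|\hat w\|\leq B:=C\tau^{-1/2}$. We may assume $B\geq2$.

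We first extend the better bound to a smaller complex ball. Let $\rho=1/(16dk^2)$ and $g=g_1+ig_2$, with $g_1,g_2$ real and $\|g\|\leq\rho$. For fixed $(t,x)$, the function
$$\zeta\longmapsto\hat w(c_0+g_1+2k\zeta g_2)(t,x)$$
is holomorphic and bounded by $2e^{\Lambda T}$ for $|\zeta|\leq1$, and is bounded by $B$ on $[-1,1]$. In the upper half-disc, the harmonic measure of the semicircle seen from $i/(2k)$ is $\frac4\pi\arctan\frac1{2k}\leq1/k$. Since $T\leq k$, the two-constants theorem gives
$$\|\hat w(c_0+g)\|\leq e^\Lambda B .$$

Now consider the differential equation
$$Y'(\theta)=\hat w\big(f'(Y(\theta))\big),\qquad Y(0)=y^u,$$
in the Banach space of bounded continuous complex functions on $Q$. Its right-hand side is holomorphic and bounded by $e^\Lambda B$ on the ball of radius $\rho/\Lambda$ around $y^u$. By Cauchy's estimate and Picard iteration, it has a holomorphic solution that stays in this ball for $|\theta|<\rho/(4\Lambda e^\Lambda B)$. This disc contains $|\theta|\leq2\theta_0$. Put
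$$u(\theta)=u+\int_0^\theta(\xi/S)\big(f'(Y(s))\big)\,ds .$$
The residual of $Y(\theta)$ in the integral form of (\ref{eq:pde}) with pattern $u(\theta)$ vanishes at $\theta=0$ and has zero derivative. Hence $Y(\theta)=y^{u(\theta)}$.

Property (a) now follows from the definitions of $\xi$ and $S$. Property (b) follows from (\ref{eq:cof}), applied to row $q$ of $Z(c)$, and from the positivity of the maximal minors.

For (c), note that $|z_q(u(\theta))|\leq2$ for $|\theta|\leq2\theta_0$. It is thus enough to compute $b+O(1)$ Taylor coefficients at $0$. The map $G=((z_q)_{q\in H},P)$ is holomorphic and bounded by $Cd$ on $U'$. By (\ref{eq:cof}) and Lemma~\ref{lem:tp}(b),
$$|\det DG(u)|=S(c_0)\geq2^{-\poly},$$
so both $DG(u)$ and its inverse have norm at most $2^{\poly}$.

Write $u(\theta)=u+\sum_{\nu\geq1}a_\nu\theta^\nu$, so that $\|a_\nu\|\leq\theta_0^{-\nu}$. By (a), $DG(u)a_\nu$ is the coefficient of $\theta^\nu$ in
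$$(0,\dots,0,\theta)-G\big(u+a_1\theta+\dots+a_{\nu-1}\theta^{\nu-1}\big).$$
This function is holomorphic and bounded by $Cd$ for $|\theta|\leq\theta_0\rho_0/4=2^{-\poly}$. The same remains true if the $a_i$ are slightly perturbed. By Cauchy's estimates, the coefficient is obtained to any polynomial number of digits by a finite difference of order $\nu$ with a real step $2^{-\poly}$, and Lemma~\ref{lem:int} supplies the values needed. The matrix $DG(u)$ is obtained in the same way.

Again by Cauchy's estimates, each step of this recursion multiplies the previous errors by at most $2^{\poly}$. There are polynomially many steps, so a polynomial working precision suffices. The coefficients of $z_q(u(\theta))$ are then computed by the same finite differences. \qed
\end{proof}

\subsection{The reachability procedure}\label{ss:proc}

Let $\bar z_q^\pm=z_q^\pm$ for $q\leq d$, and $\bar z_q^\pm=z_q^\pm\pm\varepsilon/2$ for $q>d$. Let $s_a=(-1)^{d-a}$ for $0\leq a\leq d$. The procedure adds the output constraints one at a time. During stage $m$, it keeps a pattern $u\in U$ and indices $p_1<\dots<p_d\leq m$ such that
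\begin{equation}\label{eq:inv}
\bar z_q^-\leq z_q(u)\leq\bar z_q^+\quad(q<m),\qquad s_a\big(z_{p_a}(u)-\bar z_{p_a}^{s_a}\big)\geq0\quad(1\leq a\leq d).
\end{equation}
We first describe it with exact operations.

\medskip\noindent
{\bf Procedure.} Start with $u=(u_1^+,\dots,u_d^+)$ and $p_a=a$. For $m=d+1,\dots,d+M$, do the following.
\begin{enumerate}
\item If $z_m\in[\bar z_m^-,\bar z_m^+]$, go to the next stage.
\item If $z_m<\bar z_m^-$, return $u$ as a witness with indices $p_1,\dots,p_d,m$.
\item If $z_m>\bar z_m^+$, set $p_d:=m$. Follow the edge with $H=\{p_1,\dots,p_{d-1}\}$ in the direction that decreases $z_m$. By Lemma~\ref{lem:edge}(b), each coordinate $q$ with $p_a<q<p_{a+1}$ moves in the direction $s_a$, where we put $p_0=0$. Stop at the first of the following events.
\begin{enumerate}
\item The coordinate $z_m$ reaches $\bar z_m^+$. Go to the next stage.
\item Some $z_q$ with $p_a<q<p_{a+1}$ and $a\geq1$ reaches $\bar z_q^{s_a}$. Set $p_a:=q$, and continue along the new edge.
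\item Some $z_q$ with $q<p_1$ reaches $\bar z_q^{s_0}$. Return $u$ as a witness with indices $q,p_1,\dots,p_d$.
\end{enumerate}
\end{enumerate}
After the last stage, return $u$ as a solution. Ties are broken arbitrarily, and moves of length zero are allowed.

\begin{theorem}\label{th:reach}
For each fixed equation (\ref{eq:pde}), there is a deterministic algorithm that runs in time $\poly$ and returns one of the following:
\begin{itemize}
\item a rational $u\in U$ with $\alpha_i-\varepsilon\leq y^u(T,x_i)\leq\beta_i+\varepsilon$ for all $i$;
\item a rational witness, whose strict inequalities hold with margin $\varepsilon/4$. In this case the target is not reachable.
\end{itemize}
\end{theorem}
\begin{proof}
The exact procedure preserves (\ref{eq:inv}). The indices $p_a$ never decrease, and one of them increases whenever a new edge is started. Since $a\leq p_a\leq M+a$, at most $dM$ edges are used.

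We now implement the procedure with a tolerance $\eta=2^{-\poly}$, to be fixed below. Let $A=2^{\poly}\geq1$ be a Lipschitz constant of $z$ and of all the functions $P$ on the patterns within $\rho_0/2$ of $U$. The three initial tests of a stage are made with a value of $z_m$ accurate to $\eta$.

Edges are followed by {\em moves}. A move starts from a rational $u\in U$ and uses the curve of Lemma~\ref{lem:edge}, oriented so that $z_m$ decreases on $[0,\theta_0]$. Put
$$g_m(\theta)=\bar z_m^+-z_m(u(\theta)),\qquad g_q(\theta)=s_a\big(z_q(u(\theta))-\bar z_q^{s_a}\big)\quad(p_a<q<p_{a+1}).$$
These functions are increasing, $2^{\poly}$-Lipschitz, and computable in polynomial time. Bisection on their maximum finds $\theta\in[0,\theta_0]$ such that:
\begin{itemize}
\item $\theta=0$, or $g_q(\theta)\leq\eta$ for all $q$;
\item $\theta=\theta_0$, or $g_q(\theta)\geq-\eta$ for a known index $q$.
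\end{itemize}
If such an index has been found, we treat the corresponding event as having occurred. The input coordinates are among those monitored or frozen, so $u(\theta)$ is within $\eta$ of $U$. We replace it by a point of $U$ at distance at most $2\eta$, whose coordinates are multiples of $\eta$ or endpoints of the intervals. Each move or test increases the largest violation of (\ref{eq:inv}) by at most $3A\eta$.

As long as $H$ and $m$ are unchanged, all moves change $P$ in the same direction, by Lemma~\ref{lem:edge}(b). If $2A\eta\leq\theta_0/2$, a move without an event changes $P$ by at least $\theta_0/2$. Since $|P|\leq Cd$, the total number of moves and tests is at most
$$N_*=C\,d^2M/\theta_0=\poly .$$
This bound does not depend on $\eta$. We choose $\eta$ so that
$$6A^2N_*\,\eta\leq\min(\varepsilon/4,\ \theta_0,\ \rho_0).$$
Then (\ref{eq:inv}) always holds up to $3AN_*\eta$.

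If all the stages are completed, $u$ satisfies the first alternative. Otherwise we have $d+1$ alternating inequalities for the bounds $\bar z^\pm$, each valid up to $3AN_*\eta$. Move the inputs concerned exactly to their bounds. The outputs change by at most $3A^2N_*\eta$. The output bounds had been enlarged by $\varepsilon/2$, so we obtain a witness with margin $\varepsilon/4$, and Proposition~\ref{prop:witness} applies. \qed
\end{proof}

\begin{corollary}\label{cor:alt}
The target is unreachable if and only if there is a witness.
\end{corollary}
\begin{proof}
Since $U$ is compact, an unreachable target remains unreachable after a small enlargement. Apply Theorem~\ref{th:reach} with $\varepsilon$ small. The converse is Proposition~\ref{prop:witness}. \qed
\end{proof}

\begin{remark}
The constant of Proposition~\ref{prop:key} comes from a compactness argument, and the algorithm uses it through $\theta_0$. It need not be known in advance. Both kinds of answer can be checked by one application of Lemma~\ref{lem:int}. One may therefore run the algorithm with a guess and the corresponding time limit, and double the guess until the answer passes the check.
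\end{remark}

\begin{example}
Take the bistable term $f(y)=y(1-y)(y-0.3)$ and $\sigma=1$, as in \cite{LF}, where $L=4$. For $L=8$, we have $f'(0.3)=0.21>\pi^2/L^2$. The constant state $0.3$ is then unstable, and the derivative of the final state with respect to the initial state grows exponentially in $T$ along this trajectory. Theorem~\ref{th:reach} applies to both lengths, with a cost polynomial in $T$.
\end{example}

\subsection{Optimal control}\label{ss:opt}

To control the error on the whole interval up to $\varepsilon$, we use a grid whose size is exponential in $\log(1/\varepsilon)$. We never list this grid. Only small samples of it are examined, and they are chosen by the reweighting method of Clarkson \cite{Clarkson}.

\begin{theorem}\label{th:opt}
For each fixed equation (\ref{eq:pde}), there is a deterministic algorithm that, given a polynomial target $y_f$, computes in time $\poly$ a rational $u\in U$ such that
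$$\sup_{0<x<L}|y^u(T,x)-y_f(x)|\leq{\bf v}+\varepsilon,$$
together with the value ${\bf v}$ up to $\varepsilon$.
\end{theorem}
\begin{proof}
Let $e_u=y^u(T,\cdot)-y_f$, and write $\|\cdot\|_X$ for the supremum norm on a set $X$. By (\ref{eq:grad}), $e_u$ is $2^{\poly}$-Lipschitz. So there is a uniform grid ${\cal X}\subset(0,L)$, with $d+1\leq|{\cal X}|\leq2^{\poly}$, such that $\|e_u\|\leq\|e_u\|_{\cal X}+\varepsilon/4$ for all $u\in U$. Let $r^*\leq{\bf v}$ be the minimum of $\|e_u\|_{\cal X}$ on $U$, attained at $u^*$.

\smallskip
{\em Step 1. There are a nonempty set ${\cal B}\subset{\cal X}$ of at most $d+1$ points and a computable $\eta=2^{-\poly}\leq\varepsilon/8$ such that, for $u\in U$,}
\begin{equation}\label{eq:basis}
\|e_u\|_{\cal B}\leq r^*+3\eta\quad\Longrightarrow\quad\|e_u\|_{\cal X}\leq r^*+\varepsilon/4 .
\end{equation}
Take all the points of ${\cal X}$ as outputs. If $r^*>0$, Corollary~\ref{cor:alt} gives a witness for the target $[y_f-r,y_f+r]$ for each $r\in[0,r^*)$. Let $r\to r^*$ along a sequence for which the indices and signs are constant and the patterns converge. The limit $u^\dagger\in U$ satisfies the non-strict witness inequalities for the radius $r^*$. If $r^*=0$, the same holds with $u^\dagger=u^*$ and any $d+1$ outputs. Let ${\cal B}$ consist of the grid points that occur among the indices $p_0,\dots,p_d$.

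Suppose that $u$ satisfies the hypothesis of (\ref{eq:basis}), and let
$$v=z(u^\dagger)-z(u)=Z(c)(u^\dagger-u).$$
Then $s_av_{p_a}\geq-3\eta$ for all $a$. By Lemma~\ref{lem:tp}(b), whose bound does not involve the number of outputs, all $D_a$ in (\ref{eq:alt}) lie between $2^{-\poly}$ and $2^{\poly}$. Hence $|v_{p_a}|\leq2^{\poly}\eta$ for all $a$. Cramer's rule on $d$ of these rows gives $\|u-u^\dagger\|\leq2^{\poly}\eta$.

The same estimate applies to $u^*$. Therefore $\|e_u-e_{u^*}\|\leq2^{\poly}\eta$, with a factor that does not depend on $\eta$. This proves (\ref{eq:basis}) for $\eta$ small enough.

\smallskip
{\em Step 2. The algorithm.} Let $N=\poly$ be large enough for the following property. If $\tilde e$ is an approximation of some $e_u$ up to $\eta$ given by Lemma~\ref{lem:int}, every set $\{x\in{\cal X}:|\tilde e(x)|>r\}$ is a union of at most $N$ runs of consecutive grid points. Put $R=3(d+1)N$. Give weight $1$ to each point of ${\cal X}$, and repeat the following round.
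\begin{enumerate}
\item For $1\leq i\leq R$, take the first grid point at which the cumulative weight reaches the fraction $i/R$ of the total. Let ${\cal X}'$ be the set of these points.
\item Using Theorem~\ref{th:reach} on ${\cal X}'$ and bisection on the radius, find $u\in U$ that minimizes $\|e_u\|_{{\cal X}'}$ up to $\eta$. In particular, $\|e_u\|_{{\cal X}'}\leq r^*+\eta$.
\item Compute $\tilde e$, and double the weights on $V=\{x\in{\cal X}:|\tilde e(x)|>\|\tilde e\|_{{\cal X}'}\}$.
\end{enumerate}
The runs of $V$ are found by real root isolation. The weights are stored as a step function, to which each round adds at most $2N$ breakpoints. So polynomially many rounds take polynomial time.

A run that avoids ${\cal X}'$ carries at most the fraction $1/R$ of the weight. Each round therefore multiplies the total weight by at most $1+1/(3(d+1))$. If $V$ meets ${\cal B}$ in each of the first $s$ rounds, some point of ${\cal B}$ is doubled at least $s/(d+1)$ times, and
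$$2^{s/(d+1)}\leq|{\cal X}|\,e^{s/(3(d+1))}.$$
This forces $s\leq3(d+1)\ln|{\cal X}|$. We perform more rounds than this bound, so that $V\cap{\cal B}=\emptyset$ in one of them. In that round,
$$\|e_u\|_{\cal B}\leq\|e_u\|_{{\cal X}'}+2\eta\leq r^*+3\eta,$$
and (\ref{eq:basis}) applies.

We return the pattern for which $\|\tilde e\|_{\cal X}$ was smallest. It satisfies
$$\|e_u\|\leq r^*+\varepsilon/2+2\eta\leq{\bf v}+\varepsilon,$$
and the corresponding number $\|\tilde e\|_{\cal X}$ is within $\varepsilon$ of ${\bf v}$. \qed
\end{proof}

\begin{remark}\label{rk:finite}
Unless ${\rm P}={\rm NP}$, reachability cannot be solved in time $\poly$ if each interval $[u_j^-,u_j^+]$ is replaced by its two endpoints. Take $f=0$, $y_0=0$, $\tau=1$, and use only the left control. Then $y^u(T,L/2)=\sum_{j\leq k}\gamma_ju_j$, where the $\gamma_j\geq2^{-\poly}$ are computable by Lemma~\ref{lem:int}. Given a Subset Sum instance $(m_1,\dots,m_k;m)$, choose $\mu=2^{-\poly}$ small and rational $u_j^+\in[0,1]$ with $|\gamma_ju_j^+-\mu m_j|\leq\mu/(8k)$. With $u_j\in\{0,u_j^+\}$, the target $[\mu m-\mu/4,\mu m+\mu/4]$ and the tolerance $\mu/4$ decide the instance.
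\end{remark}

\section{Final Remarks}\label{sec:final}

For a scalar 1D reaction-diffusion equation with a polynomial reaction term leaving $[0,1]$ invariant, and with sampled boundary controls in independent intervals, we have solved box-to-box reachability and optimal control in the uniform norm in polynomial time. The state space is not gridded, no reduced model is used, and the sign of the OSL constant plays no role.

The polynomial bounds have not been optimized, and the procedure has not been implemented. Their constants depend on the equation, and we have not estimated this dependence. The proofs use the order of the inputs and outputs along the boundary of a rectangle. They do not cover the Euclidean cost, couplings such as equal controls at both ends, systems of equations, or several space dimensions.

\section*{Appendix 1: Proof of Lemma \ref{lem:int}}

\begin{proof}
We use Picard iteration and interpolation on geometric meshes. Holomorphic extension to a rhombus is a familiar property of the boundary-controlled heat equation \cite{DE}; we prove the bounds that we need.

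Divide each sampling interval into $O(1)$ equal steps of length $\vartheta\leq\vartheta_0$, where the constant $\vartheta_0$ is chosen below. On one step, let $\psi$ be the initial state, and $\ell(x)$ the affine function that takes the two boundary values. With $e^{tA}$ the Dirichlet heat semigroup, the solution is the fixed point of
$$\Psi(y)(t)=\ell+e^{tA}(\psi-\ell)+\int_0^te^{(t-s)A}f(y(s))\,ds .$$

{\em Holomorphic bounds.} Let ${\cal R}$ be the union, over the cells $(a,a')$, of the rhombi
$$\{x\in\mathbb C:\ |\arg(x-a)|<\gamma,\ |\arg(a'-x)|<\gamma\}.$$
Choose $\gamma\leq\pi/16$, with $1/\gamma=\poly$, so that $|{\rm Im}\,x|\leq\sqrt\vartheta$ and $|y_0|\leq2$ on ${\cal R}$. The second condition can be met by Bernstein's inequality for polynomials. Put
$$\Omega=\{t:\ 0<|t|<2\vartheta,\ |\arg t|<\pi/8\}\times{\cal R}.$$

The kernel of $e^{tA}$ is a signed sum of Gaussians $(4\pi\sigma t)^{-1/2}e^{-\zeta^2/(4\sigma t)}$, where $\zeta=x\mp x'+2jL$ and $j\in\mathbb Z$. Let $\varphi$ be bounded and holomorphic on ${\cal R}$, and let $x$ lie in the rhombus over $(a,a')$. On that cell, deform the path of integration in $x'$ into the broken line from $a$ through $x$ to $a'$. Along the whole path, every $\zeta$ then makes an angle at most $\gamma$ with the real axis. Hence ${\rm Re}(\zeta^2/t)\geq|\zeta|^2/(2|t|)$, which gives the first of the estimates
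\begin{equation}\label{eq:semi}
\|e^{tA}\varphi\|_{\cal R}\leq C\|\varphi\|_{\cal R},\qquad\|e^{\vartheta A}\varphi\|_{\cal R}\leq C\|\varphi\|_{(0,L)} .
\end{equation}
The second follows without deformation from $|{\rm Im}\,x|\leq\sqrt\vartheta$.

By the second estimate, there is a constant $C_1\geq4$ that bounds $\|\ell+e^{\vartheta A}(\psi-\ell)\|_{\cal R}+1$ whenever $\|\psi\|_{(0,L)}\leq3$. Suppose that $\|\psi\|_{\cal R}\leq C_1$. By the first estimate, if $\vartheta_0$ is small, $\Psi$ preserves a ball of constant radius in $H^\infty(\Omega)$. On this ball its integral term is bounded by $1$, and it is a $1/2$-contraction. Every iterate is then bounded by $C_1$ on ${\cal R}$ at time $\vartheta$, so the argument can be repeated on the next step.

On each step, perform $b'$ iterations starting from $0$, and pass the result on to the next step. There are $O(k)$ steps, and the solution map of a step is $C$-Lipschitz for the real supremum norm. So $b'=b+O(k)$ gives a total error at most $2^{-b-1}$, and the real norms remain at most $3$. All the iterates, and their images by $f$, are holomorphic and bounded by $C$ on $\Omega$.

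\smallskip
{\em Discretization.} Let $\nu$ be an integer. From $(0,\vartheta]\times(0,L)$, remove the layers of width $2^{-\nu}$ around $t=0$ and around the endpoints of the cells. Partition the rest by a geometric mesh of $\poly\cdot\nu^2$ rectangles, such that for each of them the product of the two Bernstein ellipses of parameter $2$ lies in $\Omega$.

Let $\Pi$ be tensor Chebyshev interpolation of degree $\nu$ on each rectangle, extended by $0$ on the layers. Its norm is $O(\log^2\nu)$. On functions that are holomorphic and bounded by $C$ on $\Omega$, its error outside the layers is $O(2^{-\nu/2})$. The real kernel of $e^{tA}$ is at most $Ct^{-1/2}$ and has mass at most $1$. So the layers contribute $O(n2^{-\nu/2})$ to the value of $\Psi$ at an interpolation node.

We compute the iterates by applying $\Pi$ to $\psi$, to $f(y)$ and to the result. The integrals that remain are those of a polynomial times a Gaussian over an interval or a rectangle. They can be computed up to $2^{-\nu}$ in time polynomial in $\nu$ and the data, as follows. Truncate the sum over $j$, the Gaussian tails and the exponentially small values of $t-s$. Split the range of $t-s$ geometrically, and the range of $x'$ into pieces of length comparable to $\sqrt{t-s}$. Then integrate Taylor expansions on each piece.

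Each of the $O(kb')$ iterations adds an error $\poly\cdot2^{-\nu/2}$ and multiplies the error by at most $C\log^4\nu$. A polynomial value of $\nu$ therefore makes the total error at most $2^{-b}$ outside the layers.

At time $T$, we fill the layers by constants, using (\ref{eq:grad}). The fluxes are obtained by integrating (\ref{eq:flux}) in time, and the layers contribute $\poly\cdot2^{-\nu}$ to these integrals. Increasing $b$ by a polynomial amount absorbs these last errors. \qed
\end{proof}

\section*{Appendix 2: The lower bound in Lemma \ref{lem:tp}(b)}

\begin{proof}
We use the standard tube estimate, which follows from the Cameron--Martin formula. Consider a curve of speed at most $v$, and a Brownian path that starts within $\rho/2$ of it. The probability that the path stays within $\rho$ of the curve for a time $s$, and ends within $\rho/2$ of it, is at least
$$\exp\big(-C(1+s/\rho^2+v^2s)\big).$$
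Relabel the starting points as $x_1<\dots<x_r$, where $r\leq d$. We construct disjoint tubes, backward in time, which force the event $E$.

We first separate the paths. For $\phi\in[0,1]$, consider the positions
$$(1-\phi)x_i+\phi\,\frac{iL}{r+1}\qquad(1\leq i\leq r).$$
Their distances from each other and from $0$ and $L$ are at least $\max(\delta,\phi L/(2d))$. Let $\phi_0$ be the largest power of $2$ not exceeding $\delta/L$. Increase the parameter from $0$ to $\phi_0$, then double it repeatedly until it reaches $1$. To the step that ends at $\phi$, allot the time $\phi^2\tau/4$ and the radius $\phi L/(10d)$.

These tubes are disjoint and stay inside $(0,L)$, and the total time is at most $\tau/3$. There are $O(\log(L/\delta))$ steps. Each has probability at least $\exp(-C(d^2+1/\tau))$ for each path.

From then on, use the radius $L/(10d)$, and keep the tubes stationary with two exceptions. In the third quarter of each sampling interval, counted backward, the paths assigned to its lateral arcs move linearly to $-L$ or to $2L$. They are respectively the leftmost and the rightmost of the surviving paths, so they meet no other. During the last quarter before time $0$, the remaining paths move linearly to the midpoints of their cells.

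This second part has $O(k)$ segments, with speeds at most $C/\tau$. Multiplying the probabilities over all segments and all paths, we obtain
$$\log\frac1{\mathbb P(E)}\leq C\,d\,\big(k+\log(L/\delta)\big)\big(d^2+1/\tau\big).$$
\qed
\end{proof}

\end{document}
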